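# Optimal Inapproximability for the Limit of the Continuous Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous greedy algorithm for the Submodular Welfare Problem hands out items in steps of size $\delta$, and is usually viewed as imitating a continuous motion. We ask whether the outcome of that motion can be computed. There are two candidates for it: the *limit of the algorithm* as $\delta\to0$, which ranks players by expected marginal values, and the *continuous greedy process*, which ranks them by partial derivatives. Both end at a value between $(1-1/e)OPT$ and $OPT$. We show that locating the value within this range is hard in the worst case, even when the trajectory is unique.

For every even $n$ and every $\epsilon>0$, no algorithm that halts on all inputs can tell whether the limit has value at least $(1-\epsilon)OPT$ or at most $(1-(1-1/n)^n+\epsilon)OPT$. This holds with $n$ players and a fixed number of items. For the process, telling $(1-\epsilon)OPT$ from $(1-1/e+\epsilon)OPT$ is EXP-hard, already for two players with explicit weighted coverage utilities. With many players, it is NP-hard to find any allocation worth a $1-1/e+\epsilon$ fraction of the value that the process reaches.

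**Categories and Subject Descriptors:** F.2 [Theory of computing]: Analysis of algorithms and problem complexity

**General Terms:** Algorithms, Theory

**Keywords:** Submodular welfare, continuous greedy, undecidability

## 1. INTRODUCTION

In the Submodular Welfare Problem, $n$ players have monotone submodular utilities $w_i$ on $m$ items, with $w_i(\emptyset)=0$. The largest total utility of an allocation is denoted by $OPT$. For $y\in[0,1]^{n\times m}$, let $R_i$ contain each item $j$ independently with probability $y_{ij}$, and put $F(y)=\sum_i\mathbf E[w_i(R_i)]$. Vondrák [17] obtained a $(1-1/e)$-approximation by growing $y$ greedily for one unit of time; see also [4]. A better factor would imply $P=NP$ [13].

### 1.1 The algorithm and the process

At each moment, continuous greedy gives each item to a player with the highest *score* for it. Two scores appear in [17].

- **Gradient score.** The continuous greedy process uses $\partial F/\partial y_{ij}$.
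- **Marginal score.** The algorithm, which moves in steps of size $\delta$, uses
$$\omega_{ij}=\mathbf E[w_i(R_i+j)-w_i(R_i)]=(1-y_{ij})\,\partial F/\partial y_{ij}.$$

An inverse polynomial $\delta$ preserves the worst-case guarantee of the continuous motion. This does not say that it preserves the value reached on a given instance. We therefore consider the following question.

**The prediction problem.** *Given an instance on which the continuous motion is unique, approximate its final value $F(y(1))$.*

Uniqueness ensures that any difficulty comes from the motion itself, and not from a rule for breaking ties.

### 1.2 The computational power of optimization methods

Several iterative methods are known to be harder to predict than their problems are to solve. Hardness results, mostly for PSPACE, exist for the Lemke–Howson algorithm [11], the simplex method [7, 8] and online gradient descent [5]. Replicator dynamics can simulate a Turing machine [1]. These results concern long runs. Continuous greedy runs for unit time at bounded speed, and its objective never decreases. We know of no earlier work on the complexity of its trajectory.

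### 1.3 Our results

All inputs are explicit, with rational numbers written in binary. All three results hold under the promise that the trajectory is unique.

First, the limit of the algorithm can carry out any halting computation. For even $n$, no always-halting algorithm approximates its value within a constant factor better than $1-(1-1/n)^n$, even for a fixed number of items (Theorem 4.4). Consequently, no computable choice of $\delta$ makes the algorithm track its own limit. The factor is optimal as $n\to\infty$, since $(1-1/e)OPT$ can be computed by brute force.

Second, approximating the value of the process within a constant factor better than $1-1/e$ is EXP-hard, for two players with weighted coverage utilities (Theorem 5.2). This rules out deterministic polynomial time unconditionally. The algorithm of [17] attains $1-1/e-o(1)$.

Third, one might give up prediction and ask only to do nearly as well as the process. With an unbounded number of players, beating the factor $1-1/e$ against this benchmark is NP-hard (Theorem 6.1).

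**Remark.** We borrow several ideas: stacks stored in real numbers [14, 15], reversible simulation [3], infinitely many steps in finite time [2], and clocks with decreasing weights in symmetric systems [16]. The main new ingredient is an identity for the marginal score. The factor $1-y_{ij}$ lets one group of items read another without disturbing it. For the gradient score all influences are mutual, so we arrange instead that the disturbance vanishes whenever it could matter.

Section 2 introduces trajectories and a small programming language. Sections 3 and 4 treat the limit of the algorithm. Sections 5 and 6 treat the process.

## 2. PRELIMINARIES

### Trajectories.

**Definition 2.1.** *Fix one of the two scores. A trajectory is a Lipschitz curve $y(t)$, $t\in[0,1]$, with $y(0)=0$, such that for almost every $t$ and every item $j$, the vector $(\dot y_{ij})_i$ is a probability distribution on the players with the highest score for $j$.*

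**Lemma 2.2.** *Trajectories exist, and each satisfies $(1-1/e)OPT\le F(y(1))\le OPT$. If the trajectory is unique, then discrete runs with the same score converge to it as $\delta$ and the errors in the scores tend to zero, however ties are broken.*

**Proof.** The linearly interpolated runs are 1-Lipschitz in each coordinate, so every sequence of them has a uniformly convergent subsequence. The limit $y$ is nondecreasing, with $\sum_i y_{ij}=t$. If $i$ is not a best player for $j$ at $y(t)$, then the late runs give $i$ no share of $j$ in a neighborhood of $t$. Hence $y$ is a trajectory.

For either score, $dF/dt\ge\sum_j\max_i\omega_{ij}\ge OPT-F$ by Lemma 4.1 of [17]. This gives the lower bound. The upper bound holds because $F(y(1))$ is the expected value of a random allocation. $\square$

We prove uniqueness by *continuation*. We describe a candidate curve, assume that an arbitrary trajectory agrees with it on $[0,t^*]$ with $t^*<1$, and show that they agree a little longer. An item is *strict* at $t^*$ if it has only one best player; it then stays with that player for a while. If two players compete for an item, its *preference* $\pi$ is the first player's score minus the second's. We write $x_+=\max(x,0)$.

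### Programs.

A *program* acts on a vector $\xi$ of real registers. It is a list of $r\ge3$ instructions. Instruction $i$ adds $|\ell_i(\xi)|$ to a target register, or subtracts it. Here $\ell_i$ is a rational linear form that does not involve the target. The list is executed repeatedly, in rounds $k=0,1,\dots$

**Lemma 2.3.** *Let $M$ be a Turing machine and $\lambda\in\{1,1/4\}$. There is a program such that, for any fixed rational $\kappa>0$, each input of $M$ can be converted in polynomial time into an initial vector $\xi^0$ with the following properties.*

*(a) Throughout round $k$, $|\ell_i(\xi)|\le\kappa\lambda^k$ for all $i$.*

*(b) A register $\xi_*$ is zero until $M$ halts. It then increases in every round if $M$ accepts, and decreases in every round if $M$ rejects.*

*(c) If $\lambda=1$, each instruction $i$ has a linear form $\varphi_i$, its flag, that does not involve its target. For a constant $\varphi>0$, we have $\varphi_1(\xi^0)=\varphi_r(\xi^0)=-\varphi$. The flags of the successively executed instructions equal $-\varphi$, except that if $M$ accepts in step $k+1$, they change permanently to $+\varphi$ during round $k$.*

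**Proof.** Let $M$ start in a non-halting state and idle after halting. Store its tape in two stacks. In each step, push the current state and the two top symbols onto a third stack, as one symbol.

Encode a stack $d_1d_2\dots$ over $\{0,\dots,b-1\}$, with blank symbol $0$, as $\sum_i 2d_i(2b)^{-i}$. Different top symbols correspond to disjoint closed intervals. Encode the state by its indicator vector. One step is now a map $G$ that is affine on each of finitely many disjoint closed rational boxes. The same holds for the map $G^{-1}$ that undoes a step, since the third stack says which step was taken.

Let $A_R$ be the affine map on box $R$. For a large constant $C$, every configuration $X$ satisfies
$$G_j(X)=\sum_R\big(A_{R,j}(X)-C\operatorname{dist}_1(X,R)\big)_+ .$$
The distance is itself a sum of positive parts of affine functions. We make all these expressions homogeneous by writing the constant 1 as the sum of the state coordinates.

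For a form $\ell=\sum_k c_k\xi_k$ in nonnegative registers,
$$\ell_+=|\ell/2|+\sum_k\operatorname{sign}(c_k)\,|c_k\xi_k/2|.$$
So a program can add or subtract $G(X)$ in another group of registers. It computes the inner positive parts in scratch registers, adds or subtracts the outer ones, and clears the scratch registers by subtraction. The same applies to $G^{-1}$.

Starting with $Y=0$, a round consists of the four stages
$$Y\mathrel{+}=G(X),\qquad X\mathrel{-}=G^{-1}(Y),\qquad X\mathrel{+}=\lambda Y,\qquad Y\mathrel{-}=X/\lambda .$$
They map $(X,0)$ to $(\lambda G(X),0)$. Two final instructions add the accepting coordinate of $X$ to $\xi_*$ and subtract the rejecting one. This gives (b).

The register $\xi_*$ is never read, and all others are $O(\lambda^k)$ in round $k$. Scaling $\xi^0$ by a constant gives (a).

For (c), take the accepting coordinate minus the sum of the other state coordinates. Read it from $Y$ in the second and third stages, and from $X$ otherwise. $\square$

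By convexity, (a) also holds while an instruction is partly executed.

## 3. COMPUTING IN FINITE TIME

A *relay system* is given by polynomials $g_j(t,z)$, $j\ge1$. A solution has $z(0)=0$ and 1-Lipschitz coordinates, and satisfies $\dot z_j=\operatorname{sign}g_j$ at almost all times when $g_j\ne0$.

Call a polynomial *even* if it is a polynomial in $t$ and the squares $z_k^2$. The system is *admissible* if
$$g_j=z_jQ_j+G_j ,$$
where $Q_j$ is any polynomial and $G_j$ is even. In Section 4 we realize such systems exactly by welfare instances. The signals $\theta_d$ below will then decide who receives the valuable items.

**Lemma 3.1.** *Fix $n\ge2$ and a Turing machine $M$. From an input of $M$ one can compute an admissible system and even polynomials $\theta_0,\dots,\theta_{n-1}$, with the degrees and the number of variables bounded independently of the input. If $M$ halts, the solution is unique on every initial interval, and the following hold along it.*

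*(i) If $M$ accepts, then $\theta_0>0$ and $\theta_d=0$ for $d\ge1$.*

*(ii) If $M$ rejects, then for $t<1/n$ we have $\theta_0>0\ge\theta_d$ for $d\geq1$. For $t\ge1/n$, no $g_j$ vanishes, and each $\theta_d$ has the sign of $(t-\frac dn)(\frac{d+1}n-t)$.*

**Proof.** Let $T=1/(5n)$.

*Timers.* For each $\alpha\in\{T,2T,3T,4T\}$, take a variable $z$ with $g=\alpha-t$. Then $z=\min(t,2\alpha-t)$, so
$$(2\alpha-t)^2-z^2=4\alpha(\alpha-t)_+,\qquad t^2-z^2=4\alpha(t-\alpha)_+ .$$
Thus these positive parts are available as even polynomials. So are
$$\gamma_1=(T-t)_+,\quad\gamma_2=(t-T)_+(2T-t)_+,\quad\gamma_3=(t-2T)_+(3T-t)_+,\quad\gamma_4=(t-3T)_+ .$$

A *worker with rule $h$* is a variable $z$ with $g=\gamma_1+\gamma_3+\gamma_4+\gamma_2zh$. It rises outside $[T,2T]$. On $(T,2T)$ we have $z\ge2T-t>0$, so it moves in the direction $\operatorname{sign}h$.

*An accelerating clock.* Take workers $u,v$ with rules $p$ and $-q$ respectively, where
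$$p=3v-u,\qquad q=3u+v-4T.$$
At time $T$, $(p,q)=(2T,0)$. This point moves straight to $(0,T)$ in time $T/2$, and then to $(-T/2,0)$ in time $T/4$. The two legs then repeat, scaled by $-1/4$ each time, and the point reaches the origin at time $2T$.

This motion is forced. When $q=0\neq p$, the sign of $\dot q=3\dot u+\dot v$ does not depend on $\dot v$. When $p=0\neq q$, the sign of $\dot p=3\dot v-\dot u$ does not depend on $\dot u$.

Call the $k$-th pair of legs round $k$, for $k\ge0$. Take the program of Lemma 2.3 with $\lambda=1/4$, and for $1\le i\le r$ put
$$\sigma_i=\frac q2-\frac{i\,(p+2q)}{4(r+1)},\qquad\Delta_k=\frac{4^{-k}T}{2(r+1)} .$$
At time $s$ into the first leg of round $k$, we have $\sigma_i=(-1)^k(s-i\Delta_k)$. On the second leg, $(-1)^k\sigma_i$ moves linearly from $(r+1-i)\Delta_k$ to $i\Delta_k/4$, so $|\sigma_i|\ge\Delta_k/4$.

*The program.* Choose $\kappa=\Delta_0/5$. For instruction $i$, take a worker $z_i$ and write $x_i=(t-z_i)/2$. Define each register as its initial value plus the signed sum of the $x_i$ of the instructions that target it. Give $z_i$ the rule $\sigma_i(\sigma_i-\ell_i(\xi))$.

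Then $x_i$ grows at unit speed when $\sigma_i$ lies strictly between $0$ and $\ell_i(\xi)$, and rests when $\sigma_i$ lies outside this interval. As long as the program has been followed, $|\ell_i|\le\Delta_k/5$. Hence at most one of the $r$ rules is nonpositive at any time, and that rule does not involve its own $x_i$. By continuation, the $x_i$ grow one after another, each by exactly $|\ell_i(\xi)|$. All rounds are completed by time $2T$, after which the registers are constant.

*The signals.* Take a last variable $z_*$ with $g=\gamma_1+\gamma_2+\gamma_4+\gamma_3z_*\xi_*$. If $M$ accepts, then $z_*=t$ throughout. If $M$ rejects, then $0\le z_*\le t$ throughout, and $z_*=t-2T$ for $t\ge3T$. Put
$$\theta_d=(t^2-z_*^2)\Big(t-\frac dn\Big)\Big(\frac{d+1}n-t\Big),$$
and add $(4T-t)_++\gamma_4\,(z_*^2-(t-2T)^2)$ to $\theta_0$. Since $4T<1/n$, both (i) and (ii) follow. $\square$

## 4. THE LIMIT OF THE ALGORITHM

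In this section we use the marginal score. Fix an even $n$ and a system from Lemma 3.1.

### Utilities from polynomials.

Let $H$ be a polynomial of degree at most $K$ in each variable. Associate a *block* of $K$ items with each variable. For a set $U$ of items, define $\hat H(U)$ by replacing each monomial with the average of the indicators $[Z\subseteq U]$. The average is over all sets $Z$ that take from each block as many items as the exponent of its variable. Define
$$w(S)=\hat H(\text{all items})-\hat H(\text{items outside }S).$$
This utility is monotone and submodular if the first and second differences of $\hat H$ are nonnegative. That is the case for every monomial.

Suppose that $1-y_{ij}$ is constant on each block, and give each variable this value. We say that player $i$ *sees* these values. The player's expected utility is then $H(\mathbf 1)-H$. By symmetry, the score of an item in the block of a variable $a$ is
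$$\omega=\frac aK\,\frac{\partial H}{\partial a}.\tag{1}$$

### The instance.

Number the players modulo $n$ and divide them into pairs. There are $n$ *main blocks* $C_0,\dots,C_{n-1}$. Each pair also has *private blocks* $A_j,B_j$, which are worthless to other players. Here $j$ ranges over the variables of the relay system and an extra index $0$.

All players use the same polynomial $H(a,b,c)$. For player $i$, the variable $c_d$ belongs to $C_{i+d}$. For the first player of a pair, $a_j$ belongs to $A_j$ and $b_j$ to $B_j$. For the second player these two are exchanged. We set
$$H=\prod_dc_d+\eta_1\sum_ja_jb_j+\eta_2W(1+\eta_3P),\qquad W=\prod_ja_j^2b_j^2\prod_dc_d^2,$$
$$P=L(a_0-b_0)+\sum_{j\ge1}\Big[(a_j-b_j)G_j-(a_j+b_j-2+t)(2-t)Q_j\Big]+\sum_dc_d\theta_d .$$
Inside $P$ we make three substitutions:

- $t$ stands for $b_0-a_0$.
- In $Q_j$, the variable $z_k$ stands for $b_k-a_k$.
- In $G_j$ and $\theta_d$, the square $z_k^2$ stands for $(2-t)^2-4a_kb_k$.

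We choose $L$ large, then $\eta_3$ and $\eta_1$ small, and then $\eta_2/\eta_1$ small. Every requirement below can be computed from the coefficients. The leading term of $H$ is a block version of the unit-demand example in Section 5.1 of [17].

**Lemma 4.1.** *The polynomial $W(1+\eta_3P)$ defines a monotone submodular utility, and hence so does $H$. Moreover, suppose that two items of one block have equal coordinates at some time, and afterwards go only to two fixed players who value that block. Then their coordinates remain equal.*

**Proof.** Consider a first or second difference obtained by removing items of the player's blocks from $U$. For $[Z\subseteq U]$, it equals 1 if $Z\subseteq U$ and $Z$ contains the removed items, and 0 otherwise.

If $U$ has fewer than two items in some block, the difference vanishes for every multiple of $W$. Otherwise, the difference for $W$ is at least $\binom K2^{-v}$, where $v$ is the number of variables, and the difference for any monomial lies in $[0,1]$. So it suffices that the absolute coefficients of $\eta_3P$ sum to at most $\binom K2^{-v}$.

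For the second claim, let $p,q$ be the items and $R'=R_i\setminus\{p,q\}$. By symmetry,
$$\omega_{ip}-\omega_{iq}=(y_{iq}-y_{ip})\,\mathbf E[w_i(R'+p+q)-w_i(R'+p)].$$
The first two terms of $H$ make the expectation positive for $t<1$. If the first player has more of $p$ than of $q$, then the second has less, and so $\pi_p<\pi_q$. Thus $\pi_p<0$ or $\pi_q>0$. In either case the difference cannot grow. $\square$

**Lemma 4.2.** *Suppose that on $[0,t_1]$, with $t_1<1$, a trajectory is constant across each main block and all players see the same $c(t)$. Then on this interval, both players of a pair see the same $(a,b)$. Moreover, $a_j+b_j=2-t$, $b_0-a_0=t$, and $z_j=b_j-a_j$ solves the relay system.*

**Proof.** A private item has positive score only for its own pair. By Lemma 4.1, the trajectory is constant across each private block.

Let the first player see $(a,b)$, and put $\nu_j=a_j+b_j-(2-t)$, where $t$ is the true time. The two shares of an item sum to $t$, so the second player sees $(a-\nu,b-\nu)$. Let
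$$\mathcal E_j=a_j\partial_{a_j}+b_j\partial_{b_j},\qquad\mathcal D_j=a_j\partial_{a_j}-b_j\partial_{b_j}.$$
By (1),
$$K(\pi_{A_j}+\pi_{B_j})=\mathcal E_jH(a,b,c)-\mathcal E_jH(a-\nu,b-\nu,c)=2\eta_1(2-t)\nu_j+O(\eta_2\|\nu\|_\infty).$$
If $|\nu_j|=\|\nu\|_\infty>0$, this expression has the sign of $\nu_j$. When $\nu_j>0$, at least one of the two blocks goes to the first player, so $\dot\nu_j\le0$. When $\nu_j<0$, at least one goes to the second, so $\dot\nu_j\ge0$. Hence $\|\nu\|_\infty$ never increases, and $\nu=0$.

Now $\mathcal D_j$ annihilates every product $a_kb_k$, and therefore also $W$. Thus
$$K\pi_{A_j}=-K\pi_{B_j}=\mathcal D_jH=\eta_2\eta_3W\,\mathcal D_jP,$$
where $W>0$. We have $\mathcal D_0(a_0-b_0)=2-t\ge1$, so $\mathcal D_0P>0$ for large $L$. Hence $b_0-a_0$ is indeed the true time.

For $j\ge1$, the operator $\mathcal D_j$ annihilates all $G_k$ and $\theta_d$. The derivatives of $Q_k$ are multiplied by $\nu_k=0$. What remains is
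$$\mathcal D_jP=(a_j+b_j)G_j-(a_j-b_j)(2-t)Q_j=(2-t)\,g_j .$$
Therefore $\dot z_j=\operatorname{sign}g_j$ whenever $g_j\ne0$. $\square$

**Lemma 4.3.** *If $M$ halts, the trajectory is unique. If $M$ accepts, player $i$ receives $C_i$ at all times. If $M$ rejects, player $i$ receives $C_{i+d}$ during $(\frac dn,\frac{d+1}n)$.*

**Proof.** The candidate follows this schedule, with the private blocks as in Lemma 4.2. Along it, all players see the same values. By (1), the score of player $i$ for $C_{i+d}$ satisfies
$$K\omega=\Gamma+\eta_2\eta_3Wc_d\theta_d,\qquad\Gamma=\prod_{d'}c_{d'}+2\eta_2W(1+\eta_3P).\tag{2}$$
By Lemma 4.1, $\Gamma$ is nondecreasing in $c$.

Suppose that a trajectory agrees with the candidate up to $t^*$. If exactly one $\theta_d$ is positive at $t^*$, then the main items are strict and continue on schedule. Lemmas 4.2 and 3.1 then determine the private items.

In the only other case, $M$ rejects and $t^*=d/n$ with $d\ge1$. Now the private items are strict, so they follow the candidate for a while. Only two players can receive $C_s$: the *new* player $s-d$ and the *old* player $s-d+1$. By Lemma 4.1, the block moves as a unit.

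Let $x_s$ be the share of $C_s$ given to its new player since $t^*$, and let $c^*=1-1/n-(t-t^*)$. The new and old players of $C_s$ see, respectively,
$$(c_{d-1},c_d)=(c^*+x_{s-1},\,1-x_s)\quad\text{and}\quad(c_{d-1},c_d)=(c^*+x_s,\,1-x_{s+1}).$$
Their other variables agree. So if $x_s$ is minimal, $\Gamma$ is at least as large for the new player as for the old one. Just after $t^*$ we also have $\theta_d>0>\theta_{d-1}$. By (2), such a block goes to its new player. Hence $\min_sx_s$ grows at unit speed, and every $x_s$ equals $t-t^*$. $\square$

**Theorem 4.4.** *For every even $n\ge2$ and $0<\epsilon<1/8$, there is an $m$ with the following property. Consider instances with $n$ players and $m$ items, given by tables of rational values. No algorithm that halts on all of them distinguishes these two cases for the marginal score:*

- *The trajectory is unique and $F(y(1))\ge(1-\epsilon)OPT$.*
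- *The trajectory is unique and $F(y(1))\le(1-(1-1/n)^n+\epsilon)OPT$.*

**Proof.** Let $M$ be universal. The number of items does not depend on its input. Choose $\eta_1,\eta_2$ so that the last two terms of $H$ are worth at most $\epsilon$ to each player. Then $n\le OPT\le(1+\epsilon)n$.

If $M$ accepts, each player ends with $c_0=0$, so $F(y(1))\ge n$. If $M$ rejects, every $c_d$ ends at $1-1/n$, so $F(y(1))\le n(1-(1-1/n)^n+\epsilon)$. No always-halting algorithm separates the accepted inputs of a universal machine from the rejected ones. $\square$

**Remark.** On these instances the algorithm converges as $\delta\to0$, by Lemma 2.2. Yet no computable function of the instance and the desired accuracy gives a step size that brings its value that close to the limit. Otherwise one exact run would separate the two cases. A procedure that may diverge when uniqueness fails *can* approximate a unique trajectory [6]. The theorem shows that it has no computable time bound.

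## 5. THE CONTINUOUS GREEDY PROCESS

From now on we use the gradient score. A *weighted coverage utility* is given by a list of item sets with nonnegative weights. A player earns the weight of each set that her bundle meets.

### Realizing a potential.

Let $\Phi=\sum_\mu c_\mu\prod_{j\in\mu}z_j$ be multilinear. We define a two-player instance $I(\Phi)$ with two items $j^+,j^-$ per variable. For each nonempty $\mu$, consider all sets $Z$ that consist of one item for each $j\in\mu$. Player 2 gives $Z$ weight $|c_\mu|$. Player 1 gives it weight $|c_\mu|-(-1)^{\#}c_\mu$, where $\#$ counts the plus items of $Z$.

Write $z_j=y_{1,j^+}-y_{1,j^-}$ and $\nu_j=y_{1,j^+}+y_{1,j^-}-t$. Expanding the products gives
$$\pi_{j^\pm}=\pm\partial_j\Phi(z)+\sum_{\mu\ni j}|c_\mu|\Big(\prod_{k\in\mu-j}(2-t-\nu_k)-\prod_{k\in\mu-j}(2-t+\nu_k)\Big).\tag{3}$$
This involves only the *other* variables that share a monomial with $j$. When their $\nu_k$ vanish, it equals $\pm\partial_j\Phi$. Our candidate will have $\nu=0$ throughout.

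Fix an exponential-time machine $M$, and take its program with $\lambda=1$ and $\kappa=1/4$. Let $N\ge3$ be polynomial in the input length, and put $\tau=2^{N-1}t$.

### The clocks.

Let $\Lambda$ be the triangular wave with $\Lambda(s)=s$ on $[-1,1]$ and $\Lambda(s+2)=-\Lambda(s)$. A clock with phase $\alpha\in[-2,2]$ has variables $z_0,\dots,z_N$. Put $u_l=\Lambda(2^{l-N}\alpha)+2^{l-1}z_l$. The candidate motion is
$$u_l=\Lambda\big(2^{l-N}(\tau+\alpha)\big).$$
In particular $z_0=t$. For $l\ge1$, the wave $u_l$ rises exactly when $|u_{l-1}|<\frac12$, and $1-|u_l|=2\big||u_{l-1}|-\frac12\big|$. We drive the clock with
$$\Phi_0=z_0,\qquad\Phi_l=z_l\,g(u_{l-1}),\qquad g(u)=(1-u^2)^2-\tfrac9{16}=(\tfrac14-u^2)(\tfrac74-u^2).$$
Along the candidate, $g(u_{l-1})$ has the sign of $\dot u_l$, and
$$|g(u_{l-1})|\ge(1-|u_l|)/6.\tag{4}$$
Since $g'(\pm1)=0$, the next level exerts no force on $u_l$ at the moments when $u_l$ turns.

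### The program.

Let $h=1/(2r)$. Instruction $i$ of round $k$ is centered at $\tau_{k,i}=2k+(4i-2)h$. From the top levels of two clocks reserved for $i$, form
$$\sigma_i=\frac{\Lambda(\tau-\tau_{0,i}+1-3h)-\Lambda(\tau-\tau_{0,i}+1+3h)}{6h},\qquad\beta_i=(1-\sigma_i^2)^2 .$$
Within distance $3h$ of $\tau_{k,i}$, for $k\in\mathbb Z$, we have $\sigma_i=(-1)^k(\tau-\tau_{k,i})/(3h)$. Elsewhere $\sigma_i=\pm1$. Say that gate $i$ is *open* when $\beta_i>0$. If $|\sigma_i|\le1/3$, gate $i$ is the only open gate. Otherwise some other gate is open.

Take a variable $z'_i$ for each instruction, and put $x_i=2^{N-1}(z'_i+t)/(6h)$. Here $t$ is read from $z_0$ of one clock. Define the registers from the $x_i$ as in Section 3. Take also a constant number $D\ge3$ of *output variables* $\zeta_1,\dots,\zeta_D$. For a sufficiently large $L=2^{O(N)}$, let
$$\Psi=\sum_i\beta_i\Big[x_i\sigma_i\big(\ell_i(\xi)-\sigma_i\big)+\varphi_i(\xi)\sum_{o=1}^D\zeta_o-L\sum_{k\ne i}x_k\Big].$$

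In the candidate, $z'_i$ rises when $\sigma_i$ is between $0$ and $\ell_i$, and falls otherwise. So $x_i$ grows by $|\ell_i|$ in each round, and the program is executed. Along the candidate,
$$\frac{\partial\Psi}{\partial x_i}=\beta_i\sigma_i(\ell_i-\sigma_i)\ \text{ if }|\sigma_i|\le\tfrac13,\qquad\frac{\partial\Psi}{\partial x_i}<0\ \text{ if }|\sigma_i|>\tfrac13.\tag{5}$$
Indeed, in the second case gate $i$ contributes at most zero. Every other open gate contributes a negative amount because of $L$.

The force on each output is $s=\sum_i\beta_i\varphi_i$. While gate $i$ is open, only its own target can change, so $\varphi_i$ is constant. If $M$ rejects, then $s<0$ always, and we set $t_1=\infty$. If $M$ accepts, then $s$ changes sign once, at a time $t_1$ midway between two consecutive centers. In the candidate, the outputs fall before $t_1$ and rise afterwards. A polynomial $N$ suffices to make $t_1$ exponentially small.

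### The amplifier.

Player 1 *owns* the set $O_1$ of plus items of the outputs. Player 2 owns the set $O_2$ of their minus items. Thus an output rises when its items go to their owners.

Give each player the utility defined, as in Section 4, by
$$H(a,b)=a\,p(b)+\frac{b^D}{D!},\qquad p(b)=\sum_{k<D}\frac{b^k}{k!},$$
where $a$ belongs to her own block and $b$ to the other one. This is a weighted coverage utility. (Similar factorial weights occur in the study of local search for coverage [10].)

Let $\chi_j$ be the share of item $j$ held by its owner. The *advantage* of $j$ is the owner's score minus the other player's score, in this utility. If every $\chi_j$ equals $\chi$, then $a=1-\chi$ and $b=1-t+\chi$, and the advantage is
$$(H_a-H_b)/D=\chi\,p'(b)/D.\tag{6}$$

In general, put $X_i=\sum_{j\in O_i}\chi_j$ and take $j\in O_1$. To first order in the shares, $D$ times the owner's score is $p+p'X_2/D$. For the other player it is $p-p'X_2/D+p'(X_1-\chi_j)/(D-1)$. Here $p$ and $p'$ are evaluated at $1-t$. So the advantage is
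$$\frac{p'(1-t)}D\Big(\frac{2X_2}D-\frac{X_1-\chi_j}{D-1}\Big)+O\big((X_1+X_2)^2\big).\tag{7}$$
The symmetric formula holds for $O_2$.

### The instance.

The polynomials $\Phi_l$ and $\Psi$ have degree at most six in each clock variable, and at most one in every other variable. Replace each clock variable by six copies. Replace its $k$-th power by the average of the products of $k$ distinct copies. This makes the polynomials multilinear. Where the copies agree, the values are unchanged, and each copy receives one sixth of the derivative.

The instance is the sum of the amplifier, the instances $\eta^{l+1}I(\Phi_l)$ over all levels of all clocks, and $\eta^{N+2}I(\Psi)$.

**Lemma 5.1.** *There is $B=2^{O(N)}$ such that for $0<\eta\le1/(7B)$, the candidate is the only trajectory.*

**Proof.** Suppose that a trajectory agrees with the candidate up to $t^*$.

*Clock items.* For a plus or minus item at level $l$, write $\pm6\eta^{-l-1}\pi=\pi'+\eta R$. Here $\pi'$ comes from $\Phi_l$, and $R$ comes from the summands of smaller weight.

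By (3), $R$ is a polynomial of bounded degree in boundedly many variables. Its coefficients have magnitude $2^{O(N)}$, uniformly in $\eta\le1$. Choose $B\ge1$ so that along any trajectory, $|R|\le B$ and $R$ is $B$-Lipschitz in $t$. At level 0 we have $\pi'=1$, so these items are strict and move correctly.

Let $l\ge1$. Along the candidate, $\pi'=g(u_{l-1})$. Also, $R$ has a factor $1-u_l^2$ if $l<N$, and a factor $1-\sigma_i^2$ if $l=N$. In the latter case $\sigma_i=\pm1$ whenever $u_N$ turns, so $1-|\sigma_i|\le(1-|u_N|)/(3h)$. After enlarging $B$, we therefore have $|R|\le B(1-|u_l|)$ along the candidate. By (4), the item is strict and moves correctly unless $|u_l(t^*)|=1$.

If $|u_l(t^*)|=1$, then $|u_{l-1}(t^*)|=1/2$. So level $l-1$ is strict and follows the candidate for a while, and $\pi'$ takes its candidate value. Just after $t^*$, (4) gives $|\pi'|\ge(t-t^*)/6$. Meanwhile $R(t^*)=0$ gives $\eta|R|\le(t-t^*)/7$. The item again moves correctly.

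*Program items.* By (5), strict items move correctly. Suppose that the items of $z'_i$ are not strict. Then gate $i$ is the only open gate, so the other program items are strict and $t^*\ne t_1$. By (6) and $s\ne0$, the output items are strict too, and go to the intended players.

Thus all other items follow the candidate for a while. The preferences of the two remaining items do not involve their own coordinates, so they take their candidate values. These are nonzero just after $t^*$.

*Output items.* If $t^*\ne t_1$, they are strict, as just noted. Let $t^*=t_1$. The program items are then strict, so all non-output items follow the candidate for a while. No two outputs share a monomial of $\Psi$. Hence, just after $t_1$, the summand $I(\Psi)$ strictly favors the owners.

If $X_1\le X_2$ and both are small, then (7) is nonnegative, because $2/D>1/(D-1)$. So all of $O_1$ goes to its owner. Likewise, all of $O_2$ goes to its owner if $X_2\le X_1$. Therefore $\min(X_1,X_2)$ grows at the maximum speed $D$, and every $\chi_j$ equals $t-t_1$. $\square$

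**Theorem 5.2.** *Fix $0<\epsilon<1/8$. For two players with explicit weighted coverage utilities, and under the promise that the continuous greedy process has a unique trajectory, it is EXP-hard to distinguish $F(y(1))\ge(1-\epsilon)OPT$ from $F(y(1))\le(1-1/e+\epsilon)OPT$.*

**Proof.** Let $M$ decide an EXP-complete language. Take $\eta=2^{-CN}$ for a large constant $C$, so that everything except the amplifier has negligible total value. The instance has $O(N)$ items and weighted sets, and is constructed in polynomial time.

If $M$ accepts, each player ends at $(a,b)=(t_1,1-t_1)$, where $H\le et_1+1/D!$. If $M$ rejects, each ends at $(1,0)$, where $H=1$. Also $H(1,1)=\sum_{k\le D}1/k!$. For large $D$ and small $t_1$, the two values are arbitrarily close to $2e$ and $2(e-1)$. In both cases $OPT$ is arbitrarily close to $2e$, as we see by giving the items to their owners. $\square$

## 6. COMPETING WITH THE PROCESS

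In the instances above, a good allocation is easy to find. We now let the process use its computation to reach an allocation that is hard to find. We need the following consequence of Feige's theorem [9], proved in Section 2.1 of [12].

*For every $\epsilon>0$, consider explicit coverage instances, scaled so that each item alone is worth 1 to each player. It is NP-hard to distinguish $OPT=m$ from $OPT\le(1-1/e+\epsilon)m$.*

**Theorem 6.1.** *Fix $\alpha>1-1/e$. Unless $P=NP$, no polynomial-time algorithm finds an allocation of value at least $\alpha F(y(1))$ on every explicit weighted coverage instance for which the process has a unique trajectory $y$.*

**Proof.** Take an instance as above. We may assume that $m$ is large. If $OPT=m$, the *owner* of an item is its recipient in the lexicographically first optimal allocation. We add three things.

1. For each player $i$ and item $j$, add a *box*. This is the instance of Section 5 for a machine that decides by exhaustive search whether $i$ owns $j$. We arrange that $t_1<1/(2m)$ if it accepts. Its second player is $i$, and its first player is new. Scale the boxes to have total value at most 1.

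2. Let $\rho=1/(nm)$, and fix an item $o\in O_1$ in box $(i,j)$. Give player $i$ weight $\rho$ on $\{j,o\}$, and give the new player weight $\rho$ on $\{o\}$. This raises the preference of $o$ by $\rho y_{ij}$. It raises the score of $i$ for $j$ by $\rho(1-y_{io})$.

3. Add a *holder*, called player 0, and an extra item that only the holder values. The holder earns 4 for receiving the extra item or any original item.

If $OPT\le(1-1/e+\epsilon)m$, every allocation of the new instance is worth at most $(1-1/e+\epsilon)m+7$.

Suppose that $OPT=m$. The holder's score for an original item $j$ is $4(1-t)\prod_{k\ne j}(1-y_{0k})$, with the product over original items. This is strictly decreasing, and at least 2 until time $1/(2m)$. Until then the holder takes all original items, and the boxes run undisturbed.

We claim that the boxes remain undisturbed, and that each original item goes only to the holder or its owner. Suppose that this holds up to $t^*\ge1/(2m)$. Since $OPT=m$, a player's original utility is additive on the items she owns. The owner's score is therefore $1+\rho(1-t_1)$, with $t_1$ taken from the corresponding box. Any other original player has score at most $1+\rho(1-t^*)$, which is smaller.

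So $y_{ij}$ stays zero for a while in every rejecting box. In an accepting box, $o$ already goes strictly to the first player, and the term $\rho y_{ij}$ only reinforces this. The claim follows by continuation.

The owner's score for each item is now constant, while the holder's strictly decreases. Each item passes permanently to its owner when the two scores meet. This determines the trajectory uniquely.

The holder takes original items only at a score of at least 1, and earns at most 4. So its shares of these items total at most 4, and $F(y(1))\ge m-4$. For small $\epsilon$ and large $m$, an allocation of value $\alpha(m-4)$ distinguishes the two cases. $\square$

**Remark.** Our constructions rely on exact cancellations, and we make no claim about randomly perturbed instances. We also leave open whether prediction for the gradient score is undecidable in the sense of Theorem 4.4.

## 7. REFERENCES

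[1] G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete, arXiv:2202.11871 (2022).

[2] E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy, *J. of Computer and System Sciences* 57 (1998).

[3] C. H. Bennett. Logical reversibility of computation, *IBM J. of Research and Development* 17 (1973).

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. on Computing* 40 (2011).

[5] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent, *Proc. of COLT* (2019).

[6] P. Collins and D. S. Graça. Effective computability of solutions of differential inclusions: the ten thousand monkeys approach, *J. of Universal Computer Science* 15 (2009).

[7] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty, *Proc. of SODA* (2015).

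[8] J. Fearnley and R. Savani. The complexity of the simplex method, *Proc. of STOC* (2015).

[9] U. Feige. A threshold of $\ln n$ for approximating Set Cover, *Journal of the ACM* 45 (1998).

[10] Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid, *Proc. of STACS* (2012).

[11] P. W. Goldberg, C. H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions, *Proc. of FOCS* (2011).

[12] M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: greedy is optimal, *Proc. of SODA* (2013); arXiv:1204.1025.

[13] S. Khot, R. Lipton, E. Markakis and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions, *Proc. of WINE* (2005).

[14] C. Moore. Unpredictability and undecidability in dynamical systems, *Physical Review Letters* 64 (1990).

[15] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets, *J. of Computer and System Sciences* 50 (1995).

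[16] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal, *Neural Computation* 15 (2003).

[17] J. Vondrák. Optimal approximation for the Submodular Welfare Problem in the value oracle model, *Proc. of STOC* (2008).
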